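# Nodes, Features and Noise: Minimax Exponents for Sequential Quadrature with Spectral Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-feature Bayesian quadrature learns about the integrand from $n$ function values and about the measure from $m$ feature means. Known lower bounds on $m$ concern particular estimators. We determine what any sequential, randomized, nonlinear rule can achieve with this information. For integrands in $H^s$ on a cube, densities in an $L^2$ ball, and Gaussian noise of variance $\sigma^2\le n$, the minimax mean-squared error is, up to logarithmic factors,
$$
\frac{\sigma^2}{n}+\min\{n,m\}^{-1-2s/d}+(nm)^{-2s/d}+\Big(\frac{\sigma^2}{nm}\Big)^{2s/(2s+d)} .
$$
The result holds for every $s>0$ and extends to densities of any Sobolev smoothness. The lower bound allows exact queries of the characteristic function at adaptively chosen real frequencies. The last two terms depend on the product of the budgets, and the last is the regression rate for $nm$ observations. Without noise and for $s>d/2$, we obtain the exact order for Laplacian features: $m\asymp n^{2s/(2s+d)}$ feature means are necessary and sufficient for the full-kernel rate $n^{-2s/d}$. With fixed noise, no rule attains the rate $1/n$ with polynomially fewer than $n^{d/(2s)}$ feature means. We also show that response-independent features and separated nodes can each cost a polynomial factor.

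## 1 Introduction

Bayesian quadrature (BQ) estimates $I=\int_\Omega f\,\mathrm dP$ by integrating a Gaussian process fitted to evaluations of $f$ (O'Hagan, 1991; Briol et al., 2019). It needs integrals of the kernel against $P$, which are often unavailable. Spectral methods replace them by finitely many values of the characteristic function of $P$ (Warren & Ramos, 2024). The same access to the measure underlies cosine expansions in option pricing (Fang & Oosterlee, 2008). Such methods have two budgets: $n$ evaluations of the integrand and $m$ feature means.

Anonymous (2026) analyzes both budgets for sequential BQ with Hilbert space Gaussian process (HSGP) features (Solin & Särkkä, 2020). For $f\in H^s$ with $s>d/2$ and a sufficiently smooth kernel, that method has mean-squared error $n^{-2s/d}$ from $m\asymp n$ features without noise. With noise, it has error $1/n$ from $m\asymp n^{d/(2s)}$ features. Both budgets are shown to be necessary for that method. Zhu & Li (2026) prove related upper and lower bounds for operator-adapted features. The lower bounds in these works apply to a linear estimator built from the first $m$ eigenfunctions.

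Lower bounds for all methods are classical when $P$ is known. The randomized mean-squared rate is $n^{-1-2s/d}$ (Bakhvalov, 1959; Novak, 1988), and noise adds $\sigma^2/n$ (Cai et al., 2023). These results charge nothing for information about the measure.

Neither line of work identifies the best accuracy attainable from $n$ nodes and $m$ features. We answer this question on cubes, up to logarithmic factors. Our contributions are the following.

- **The joint minimax rate.** For $f\in H^s$ and a density in $H^t$, with any $s>0$ and $t\ge0$, we find the dependence of the risk on $n$, $m$ and $\sigma$ (Theorems 1 and 2). Besides a term for each budget, the rate has interaction terms in $nm$. For Laplacian features and $s+t\ne d/2$, the bounds match up to constants whenever these terms do not dominate.
- **Feature budgets for all rules.** For $t=0$ and $s>d/2$, the noiseless budget $n$ drops to $n^{2s/(2s+d)}$. The noisy budget $n^{d/(2s)}$ is necessary for every rule, up to logarithms (Corollary 1).
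- **The cost of two design principles.** The method of Anonymous (2026) chooses features without seeing responses and keeps its nodes separated. Either restriction alone can cause a polynomial loss, even with randomization (Propositions 1 and 2).

The proofs draw on several earlier ideas. At a single spatial scale, the noiseless problem is a version of *Forrelation* from quantum query complexity (Aaronson, 2010; Aaronson & Ambainis, 2018), and our correlated Gaussian prior comes from there. Sampling by squared magnitude, alternately in two bases, follows Bravyi et al. (2021). We combine it with multilevel variance reduction (Heinrich, 2001). Heinrich (2023) found polynomial gains from adaptive sampling in parametric integration. To handle real frequencies we use reproducing filters, which go back to Juditsky and Nemirovski (see Ostrovskii, 2024). The main new tool is Lemma 2, an information bound that allows noise, unequal budgets, nonorthogonal frequencies and full adaptivity.

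## 2 Sequential Quadrature with Two Budgets

### 2.1 Information model

Let $\Omega=(-B,B)^d$ and $L\ge B+1$. The HSGP features and their means are
$$
\phi_j(x)=L^{-d/2}\prod_{r=1}^d\sin\frac{\pi j_r(x_r+L)}{2L},\qquad \mu_j=\int\phi_j\,\mathrm dP,\qquad j\in\mathbb N^d .
$$
An *$(n,m)$-rule* observes at most $n$ responses $f(x_i)+\epsilon_i$ and at most $m$ feature means, and returns an estimate $\widehat I$. The queries may come in any order. Each may depend on all earlier answers and on internal randomness. For the classes $\mathcal F$ and $\mathcal P$ of Section 3, put
$$
\mathcal R(n,m,\sigma)=\inf_{\text{rules}}\ \sup_{f\in\mathcal F,\ p\in\mathcal P}\mathbb E(\widehat I-I)^2 .
$$

Define $\mathcal R^{\rm cf}$ in the same way, with feature means replaced by values of $\widehat P(\omega)=\int e^{i\omega\cdot x}\mathrm dP(x)$ at arbitrary $\omega\in\mathbb R^d$. Each $\mu_j$ is a combination of $2^d$ such values, so
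$$
\mathcal R^{\rm cf}(n,2^dm,\sigma)\le\mathcal R(n,m,\sigma). \tag{1}
$$

Let $s$ and $t$ be the smoothness of the integrand and of the density. Write $\alpha=s/d$ and $\beta=(s+t)/d$. The rate is $\Psi=\Psi_1+\Psi_2+\Psi_3$, where
$$
\Psi_1=\frac{\sigma^2}{n}+n^{-1-2\alpha},\qquad
\Psi_2=m^{-1-2\beta},\qquad
\Psi_3=(nm)^{-2\beta}+\Big(\frac{\sigma^2}{nm}\Big)^{\frac{2\beta}{1+2\alpha}} . \tag{2}
$$

### 2.2 Alternating selection of features and nodes

Reflection reduces the problem to the unit torus (Appendix A.1). There, with $e_k(x)=e^{2\pi ik\cdot x}$,
$$
I=\sum_{k\in\mathbb Z^d}\hat f_kc_k,\qquad c_k=\int e_k\,p,
$$
and each $c_k$ costs at most one feature mean. Let $|k|$ be the maximum norm and $\langle k\rangle=\max\{1,|k|\}$.

**Bands.** If $\Psi\ge1$, return zero. Otherwise set
$$
b=\Psi^{-1/(2s+2t)},\qquad b_\sigma=\sigma^{-1/s},\qquad b_j=2^j\max\{1,\min\{n^{1/d},b_\sigma\}\},
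$$
with $b_\sigma=\infty$ if $\sigma=0$. Let $J\ge0$ be the least integer with $b_J\ge\min\{b,b_\sigma\}$. Cut $\{|k|\le b\}$ at the radii $b_0,\dots,b_{J-1}$ into bands $A_0,\dots,A_J$. Thus $|k|>b_{j-1}$ on $A_j$ for $j\ge1$, and the last band extends to $b$. Empty bands are skipped. Put
$$
w_j=(1+\min\{j,J-j\})^{-2},\quad n_j=\lceil w_jn\rceil,\quad m_j=\lceil w_jm\rceil,\quad D_j=\sum_{k\in A_j}\langle k\rangle^{-2t}.
$$

**Differences.** Fix an integer $q>s$ and let $\delta_hg(x)=g(x)-\frac12g(x+h)-\frac12g(x-h)$. Let $g$ be the residual defined in Step 1 below.

- $Z_0(x)$ denotes a noisy evaluation of $g(x)$.
- For $j\ge1$, $Z_j(x)$ denotes a noisy evaluation of $\delta_h^qg(x)$ with a fresh step $h\sim\mathcal N(0,b_j^{-2}I_d)$.

Given $g$, the mean of $Z_j$ has Fourier coefficients $\tau_j(k)\hat g_k$, where $\tau_0=1$ and $\tau_j(k)=\mathbb E(1-\cos2\pi k\cdot h)^q$.

**Algorithm 1 (Alternating sampling)**

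1. *Control variate.* If $\sigma>1$, set $f_0=0$. Otherwise observe $f$ on a uniformly shifted grid with $2\lfloor b_0\rfloor+1$ points per axis, and let $f_0$ be the trigonometric interpolant. Put $g=f-f_0$.
2. *Pilot features.* For each $j$, draw $m_j$ independent indices $k_i\in A_j$ with probabilities $\langle k\rangle^{-2t}/D_j$. Form
$$
\tilde u_j=\frac{D_j}{m_j}\sum_i\frac{\langle k_i\rangle^{2t}c_{k_i}}{\tau_j(k_i)}e_{-k_i},\qquad \pi_j=\frac12+\frac{|\tilde u_j|^2}{2\|\tilde u_j\|_2^2},
$$
with $\pi_j=1$ if $\tilde u_j=0$.
3. *Nodes.* Draw $n_j$ independent points $X_{ji}$ from the density $\pi_j$. For $k\in A_j$, set
$$
\tilde f_k=\widehat{(f_0)}_k+\frac1{n_j}\sum_i\frac{Z_j(X_{ji})\,e_{-k}(X_{ji})}{\tau_j(k)\,\pi_j(X_{ji})}.
$$
4. *Response-dependent features.* Draw $m$ independent indices $k_i$ from $\{m^{1/d}<|k|\le b\}$ with probabilities $r_k\propto|\tilde f_k|^2\langle k\rangle^{-2t}$. Return the real part of
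$$
\sum_{|k|\le\min\{b,m^{1/d}\}}\tilde f_kc_k+\frac1m\sum_i\frac{\tilde f_{k_i}c_{k_i}}{r_{k_i}} .
$$
Omit the second sum if no index has positive weight.

The pilot sends nodes to places where the density may be large. The differences stop coarse components of $f$ from acting as noise on fine ones. Step 4 spends feature means where the estimated spectrum of $f$ is large.

## 3 Error Analysis

Implicit constants depend only on $d,s,t,B,L,M$ and the density $p_0$ below. They do not depend on $n$, $m$ or $\sigma$.

**Assumption 1.** *$\mathcal F$ consists of the Borel functions with $\|f\|_{H^s(\Omega)}\le1$, where $s>0$.*

**Assumption 2.** *$\mathcal P$ consists of the probability densities supported in $\overline\Omega$ with $\|p\|_{H^t(\mathbb R^d)}\le M$, where $t\ge0$. Some $p_0\in\mathcal P$ has norm below $M$ and is a positive constant on a cube $Q\subset\Omega$.*

**Assumption 3.** *The errors $\epsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables, with $0\le\sigma^2\le n$.*

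Assumption 2 holds for all large $M$. The nodes of Algorithm 1 have absolutely continuous laws, so $s\le d/2$ causes no difficulty.

### 3.1 The minimax rate

Let $\Lambda=\log(enm)$. Put $\Lambda_0=\Lambda$ if $t=0$, and $\Lambda_0=1$ if $t>0$.

**Theorem 1 (Upper bound).** *Under Assumptions 1–3, for all $n,m\ge1$,*
$$
\mathcal R(n,m,\sigma)\lesssim\Psi\qquad\text{if } s+t\ne d/2 .
$$
*If $s+t=d/2$, the bound is $\Lambda^5\Psi$. The same bounds hold for $\mathcal R^{\rm cf}$.*

The proof is in Appendix A. It uses only independence and the first two moments of the noise.

**Theorem 2 (Lower bound for all rules).** *Under Assumptions 1–3, for all $n,m\ge1$,*
$$
\mathcal R\gtrsim\Psi_1+\Psi_2+\frac{\Psi_3}{\Lambda_0\Lambda^{2\beta}},\qquad
\mathcal R^{\rm cf}\gtrsim\Psi_1+\frac{\Psi_2}{\Lambda_0}+\frac{\Psi_3}{\Lambda_0\Lambda^{2\beta}} .
$$

The proof is in Appendix B. For $t=0$ we may take $p_0$ uniform. The hard densities are then continuous on $\overline\Omega$ and lie between $p_0/2$ and $3p_0/2$, as in the lower bound of Anonymous (2026).

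**Corollary 1 (Feature budgets).** *Suppose Assumptions 1–3 hold with $t=0$.*

*(a) If $\sigma=0$ and $s>d/2$, then $\mathcal R\asymp\min\{n,m\}^{-1-2s/d}$. In particular, $\mathcal R\lesssim n^{-2s/d}$ if and only if $m\gtrsim n^{2s/(2s+d)}$.*

*(b) If $\sigma>0$ is fixed, then, up to logarithmic factors and constants depending on $\sigma$,*
$$
\mathcal R\ \text{ is of order }\ 
\begin{cases}
m^{-1-2s/d}, & m\le n^{2\alpha/(1+2\alpha+4\alpha^2)},\\
(nm)^{-2s/(2s+d)}, & n^{2\alpha/(1+2\alpha+4\alpha^2)}\le m\le n^{d/(2s)},\\
n^{-1}, & m\ge n^{d/(2s)}.
\end{cases}
$$

*(c) If $\sigma=0$, $s<d/2$ and $m=n$, then $\mathcal R$ is of order $n^{-4s/d}$ up to logarithmic factors.*

*Proof.* In (a), $(nm)^{-2\alpha}\le\min\{n,m\}^{-4\alpha}\le\min\{n,m\}^{-1-2\alpha}$, so $\Psi_3$ can be dropped. Parts (b) and (c) follow by comparing the terms of (2). ∎

Part (a) is consistent with the earlier requirement $m\gtrsim n$, since our rule is randomized and chooses its own features. In the middle range of (b), an extra factor in either budget buys the same accuracy. Part (c) shows that for $s<d/4$ even the Monte Carlo rate $1/n$ is unattainable from $n$ queries of each kind.

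For general $t$ and fixed noise, the same comparison shows that the budget for the rate $1/n$ is, up to logarithms,
$$
m=n^{\max\left\{\frac{d}{d+2s+2t},\ \frac{d-2t}{2s+2t}\right\}} .
$$

### 3.2 Response-independent features and separated nodes

Let $\mathcal R^{\rm ind}$ be the minimax risk among rules that make all their feature queries before seeing any response. These queries may still be random and may depend on each other's answers.

**Proposition 1 (Response-independent features).** *Under Assumptions 1–3, there is $C=C(d,s,t)$ such that*
$$
\Psi_1+\frac{m^{-2\beta}}{\log^C(em)}\ \lesssim\ \mathcal R^{\rm ind}\ \lesssim\ \Psi_1+m^{-2\beta}.
$$

The proof is in Appendix C. When $\Psi_2$ dominates $\Psi$, response independence multiplies the risk by $m$, up to logarithms.

Next fix $\gamma>0$. Let $\mathcal R^{\rm sep}$ be the minimax risk among rules whose nodes are pairwise at least $\gamma n^{-1/d}$ apart, as in a quasi-uniform design.

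**Proposition 2 (Separated nodes).** *Under Assumptions 1 and 2 with $\sigma=0$, and with a constant that also depends on $\gamma$,*
$$
\mathcal R^{\rm sep}\gtrsim\frac{n^{-2\beta}\,m^{-2\beta/(1+2\alpha)}}{\Lambda_0\Lambda^{2\beta}} .
$$

The proof is in Appendix D. For $t=0$, $s>d/2$ and $m=n$, separation multiplies the risk by at least $n^{d/(2s+d)}$, up to logarithms. Both propositions also hold for characteristic-function queries.

## 4 Discussion

The two budgets cannot in general be analyzed separately. At a scale with $N$ degrees of freedom, each feature mean reveals about a $1/N$ share of the density's variation at a given node. The evidence on how $f$ and $p$ are correlated at that scale therefore grows like $nm/N$. This is the source of $\Psi_3$.

The results have several limits. They count queries rather than arithmetic, and Algorithm 1 may estimate more than $m$ coefficients of $f$ internally. The algorithm needs $s$, $t$ and $\sigma$, and its output is not a Gaussian posterior mean. The hard instances depend on $n$ and $m$. The exact logarithmic factors in the interaction terms, and at $s+t=d/2$, remain open.

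## A Proof of Theorem 1

### A.1 Reduction to the torus

Extend $f$ across the faces of $\Omega$ by Hestenes reflection of order $q$, one coordinate at a time. Multiply by a smooth cutoff that equals one on $\Omega$ and is supported in $(-L,L)^d$. This operator is bounded on $L^2$ and $H^q$, hence on $H^s$. Each value of the extension is a combination, with bounded coefficients, of at most $q^d$ values of $f$.

Extend this function and $p$ oddly across each hyperplane $x_r=-L$, and then $4L$-periodically. Rescale to the unit torus. Each Fourier coefficient of the extended density is either zero or a known multiple of one $\mu_j$. The integral of the product is a fixed multiple of $I$. We may therefore assume
$$
\sum_k\langle k\rangle^{2s}|\hat f_k|^2\lesssim1,\qquad\sum_k\langle k\rangle^{2t}|c_k|^2\lesssim1,
$$
where an evaluation costs $O(1)$ responses and has noise variance $O(\sigma^2)$. Positivity of $p$ is not used.

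Since $\Psi\ge\max\{n^{-1-2\alpha},m^{-1-2\beta}\}$,
$$
J\lesssim\log(2b)\lesssim\log(2\min\{n,m\}). \tag{3}
$$
Algorithm 1 thus uses $O(n)$ responses and $O(m)$ feature means. Running it with fixed fractions of the budgets changes $\Psi$ by a constant factor. If a reduced budget is below one, or the resulting $\Psi$ is at least one, then $\Psi\gtrsim1$ and the zero estimate suffices. By (1), it remains only to bound the error of Algorithm 1.

### A.2 Preliminary bounds

**Control variate.** Suppose $\sigma\le1$, so that $\sigma^2\le b_0^{-2s}$. Let $\ell=2\lfloor b_0\rfloor+1$, and let $U$ be the shift of the grid. For $|k|\le b_0$, the $k$th coefficient of $f_0$ is
$$
\sum_{v\in\mathbb Z^d}\hat f_{k+\ell v}\,e_{\ell v}(U)
$$
plus centered noise of variance $O(\sigma^2/\ell^d)$. Orthogonality in $U$ gives
$$
\mathbb E\sum_{|k|\le b_0}|\hat g_k|^2\lesssim\sum_{|k|>b_0}|\hat f_k|^2+\sigma^2\lesssim b_0^{-2s}.
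$$
Also $\hat g_k=\hat f_k$ for $|k|>b_0$. Hence $\mathbb E\|g\|_2^2\lesssim b_0^{-2s}$ and $\mathbb E\|g\|_{H^s}^2\lesssim1$. If $\sigma>1$, then $b_0=1$ and both bounds are immediate.

**Differences.** For $j\ge1$ and $k\in A_j$, the variable $2\pi k\cdot h$ is centered normal with standard deviation at least $\pi$. Jensen's inequality gives $\tau_j(k)\ge2^{-q}$. For every $k$,
$$
\mathbb E(1-\cos2\pi k\cdot h)^{2q}\lesssim\min\{1,|k|/b_j\}^{4q}\le(\langle k\rangle/b_j)^{2s}.
$$
By Parseval's identity, for all $0\le j\le J$,
$$
v_j:=\int\mathbb E|Z_j(x)|^2\,\mathrm dx\lesssim b_j^{-2s}+\sigma^2 . \tag{4}
$$

**Pilot.** Let $u_j=\sum_{k\in A_j}c_ke_{-k}/\tau_j(k)$, so that $\|u_j\|_2\lesssim1$. For every $x$, the estimate $\tilde u_j(x)$ has mean $u_j(x)$ and variance $O(D_j/m_j)$. The two summands of $\pi_j$ give
$$
\frac{|u_j|^2}{\pi_j}\le\frac{2|\tilde u_j|^2}{\pi_j}+\frac{2|u_j-\tilde u_j|^2}{\pi_j}\le4\|\tilde u_j\|_2^2+4|u_j-\tilde u_j|^2 .
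$$
Therefore
$$
\sup_x\mathbb E\frac{|u_j(x)|^2}{\pi_j(x)}\lesssim1+\frac{D_j}{m_j}. \tag{5}
$$

### A.3 Error decomposition

There are three sources of error. First, truncation gives
$$
\Big|\sum_{|k|>b}\hat f_kc_k\Big|^2\lesssim b^{-2s-2t}=\Psi .
$$

Second, condition on $f_0$ and the pilots. Then $\tilde f_k$ is unbiased for $\hat f_k$, and different bands are independent. The random contribution of band $j$ to $\sum_k\tilde f_kc_k$ is an average of $n_j$ copies of $Z_j(X)u_j(X)/\pi_j(X)$. The pilots are independent of $f_0$, so (4) and (5) give
$$
\mathbb E\Big|\sum_{|k|\le b}(\tilde f_k-\hat f_k)c_k\Big|^2\lesssim\mathcal V:=\sum_{j=0}^J\frac{v_j}{n_j}\Big(1+\frac{D_j}{m_j}\Big).
$$
Since $\pi_j\ge1/2$, we also have $\mathbb E|\tilde f_k-\hat f_k|^2\lesssim v_j/n_j$ on $A_j$.

Third, Step 4 is conditionally unbiased for $\sum_{|k|\le b}\tilde f_kc_k$. Its expected conditional variance is at most
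$$
\frac1m\Big(\sum_k\langle k\rangle^{2t}|c_k|^2\Big)\sum_{m^{1/d}<|k|\le b}\langle k\rangle^{-2t}\,\mathbb E|\tilde f_k|^2
\lesssim m^{-1-2\beta}+\sum_j\frac{D_jv_j}{mn_j}\le\Psi_2+\mathcal V .
$$
The mean-squared error is therefore $O(\Psi+\mathcal V)$.

### A.4 Summation over bands

For $j<J$ we have $b_j<\min\{b,b_\sigma\}$, so $v_j\lesssim b_j^{-2s}$. Since $w_J=1$, $w_j^{-2}\le(1+j)^4$ and $b_0^{-2s}\le n^{-2\alpha}+\sigma^2$,
$$
\frac1n\sum_jw_j^{-2}v_j\lesssim\frac{b_0^{-2s}+\sigma^2}{n}\lesssim\Psi_1 .
$$
A band with outer radius $r\le b$ has $D_j\lesssim r^{d-2t}+\log(2b)$, and $\log(2b)\lesssim m$ by (3). Also $v_J\lesssim b^{-2s}+\sigma^2$. Thus
$$
\mathcal V\lesssim\Psi_1+\frac{(b^{-2s}+\sigma^2)\,b^{d-2t}}{nm}+\frac1{nm}\sum_{j<J}w_j^{-2}\,b_j^{d(1-2\beta)} . \tag{6}
$$
The inequality $\Psi\ge\Psi_3$ implies $b^d\le nm$ and $\sigma^2b^{d+2s}\le nm$. So the middle term of (6) is at most $2b^{-2s-2t}=2\Psi$.

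The last term occurs only if $J\ge1$, and then $b_0=n^{1/d}$. There are three cases.

- If $\beta<1/2$, use $w_j^{-2}\le(1+J-j)^4$. The term is $O(b^{d(1-2\beta)}/(nm))=O(\Psi)$.
- If $\beta>1/2$, use $w_j^{-2}\le(1+j)^4$. The term is $O(n^{-2\beta}/m)$, and $n^{-2\beta}/m\le\min\{n,m\}^{-1-2\beta}\le\Psi$.
- If $\beta=1/2$, the term is $O(J^5/(nm))=O(\Lambda^5\Psi)$. ∎

## B Proof of Theorem 2

### B.1 Discretization

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ and $\int\psi=0$. Given a discrete cube $G\subset\mathbb Z^d$, place cells $x_0+h(u+(0,1)^d)$, $u\in G$, inside $Q$, where $h\asymp|G|^{-1/d}$. Let $\psi_u$ be $\psi$ rescaled to cell $u$, and write $Tz=\sum_uz_u\psi_u$. Scaling at integer orders and interpolation give $\|Tz\|_{H^r}^2\lesssim h^{d-2r}\|z\|_2^2$ for each fixed $r\ge0$.

We use pairs
$$
f=aT\eta,\qquad p=p_0+\kappa T\xi,\qquad\text{for which}\qquad I=\|\psi\|_2^2\,a\kappa h^d\,\langle\eta,\xi\rangle . \tag{7}
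$$
Here $a=ch^s$. We take $\kappa=ch^t$ if $t>0$, and $\kappa=c/\sqrt{\log(2|G|)}$ if $t=0$.

Call the pair *admissible* if $\|f\|_{H^s}\le1/2$, $p\in\mathcal P$ and $|p-p_0|\le p_0/2$. Suppose each coordinate of $\xi$ and $\eta$ is standard normal, or bounded by one, or a sum of two such variables. For small $c$, Markov's inequality and the Gaussian maximal inequality show that the pair is admissible with probability at least $0.99$.

We average over such priors and count errors only on admissible pairs. We may then fix the internal randomness of the rule. The list of answers is its *transcript*.

The value $\widehat P(\omega)$ is a known affine function of $\sum_{u\in G}\xi_ue^{i\theta\cdot u}$, where $\theta=h\omega$. We reveal this sum to the rule. Let $V$ be the span of the corresponding sequences $\cos(\theta\cdot u)$ and $\sin(\theta\cdot u)$ on $\mathbb Z^d$. This space is translation invariant and has dimension at most $2m$. Let $\Pi$ be the orthogonal projection of $\mathbb R^G$ onto $V|_G$.

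We repeatedly use a standard fact about adaptive linear observations of a random vector with a density. Discard queries that are linear combinations of earlier ones. Then the density of a transcript, and the posterior given it, are the same as if its queries had been fixed in advance. This follows by induction, because each query is a function of earlier answers. We call this *freezing* the queries.

### B.2 Two lemmas

Let $G_0=\{0,\dots,\ell-1\}^d$ and $N=\ell^d$. Write $\hat z(\theta)=\sum_uz_ue^{i\theta\cdot u}$. The filter in the next lemma is the multivariate form of Proposition 2.2 in Ostrovskii (2024).

**Lemma 1 (Reproducing filter).** *There is a real sequence $F$, supported in $G_0-u_0$ for some $u_0\in G_0$, such that $\|F\|_2^2\le2m/N$ and*
$$
\langle z,g\rangle=\langle F*z,g\rangle
$$
*for all $g\in V$ and all finitely supported $z$. If $G\supset\{-\ell,\dots,2\ell-1\}^d$ and $z$ is supported in $G_0$, then*
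$$
\|\Pi z\|_2^2\le\frac{2m}{N}\,\|\hat z\|_\infty^2 . \tag{8}
$$

*Proof.* The projection $\Pi^0$ of $\mathbb R^{G_0}$ onto $V|_{G_0}$ has trace at most $2m$. Choose $u_0$ with $\Pi^0_{u_0u_0}\le2m/N$, and set $F(v)=\Pi^0_{u_0,u_0+v}$. Then $\|F\|_2^2=\Pi^0_{u_0u_0}$.

For $g\in V$, the identity $g(x)=\sum_vF(v)g(x+v)$ holds at $x=u_0$. By translation invariance it holds at every $x$. Summing against $z$ proves the first claim.

In the second claim, $F*z$ is supported in $G$, so $\Pi z=\Pi(F*z)$. Parseval's identity gives (8). ∎

**Lemma 2 (Information in two kinds of queries).** *Let $G=\{-\ell,\dots,2\ell-1\}^d$. Let $\xi\in\mathbb R^G$ and $\zeta\in\mathbb R^{G_0}$ be independent standard Gaussian vectors, and put*
$$
\eta=\rho\,\xi|_{G_0}+\sqrt{1-\rho^2}\,\zeta,
$$
*extended by zero to $G$. An adaptive procedure observes at most $n$ coordinates of $\eta$, with repetitions allowed and independent $\mathcal N(0,\varsigma^2)$ errors. It also observes at most $m$ exact values of $\hat\xi$. If $\mathbb P_\rho$ is the law of its transcript, then*
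$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{1/2})\le C_d\,\frac{nm\log(2N)}{(1+\varsigma^2)N}.
$$

*Proof.* Suppose coordinate $u$ is observed $n_u$ times, with average $Y_u$. Put $W_{uu}=n_u/(n_u+\varsigma^2)$. For unobserved coordinates, put $W_{uu}=Y_u=0$. The diagonal matrix $W$ satisfies
$$
\operatorname{tr}W\le\Theta:=\frac{n}{1+\varsigma^2}.
$$
Under $\rho=0$, freezing shows that $\eta$ and $\xi$ are independent Gaussian vectors given the transcript. Their conditional means are $\bar\eta=WY$ and $\bar\xi=\Pi\xi$. Their conditional covariances are $I-W$ on $G_0$ and $I-\Pi$ on $G$.

*Step 1: the likelihood ratio.* Freeze the queries, and let the columns of $U$ be an orthonormal basis of $V|_G$. The deviations of repeated observations from their averages carry no information about $\rho$. So a sufficient statistic is $v=(y,z)$, where $y=W^{1/2}Y$ on the observed coordinates and $z=U^\top\xi$.

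Under $\rho=0$, the covariance of $v$ is the identity. Under $\rho=1/2$, it is $I+\Gamma$, where
$$
\Gamma=\frac12\begin{pmatrix}0&W^{1/2}U\\U^\top W^{1/2}&0\end{pmatrix}
$$
and unobserved coordinates are deleted. We have $\|\Gamma\|\le1/2$. Hadamard's inequality gives $\det(I+\Gamma)\le1$. The identity $(I+\Gamma)^{-1}=I-\Gamma+\Gamma(I+\Gamma)^{-1}\Gamma$ now yields
$$
\log\frac{\mathrm d\mathbb P_0}{\mathrm d\mathbb P_{1/2}}
\le-\frac12v^\top\Gamma v+\|\Gamma v\|_2^2
=-\frac12\langle\bar\eta,\bar\xi\rangle+\frac14\|W^{1/2}\bar\xi\|_2^2+\frac14\|\Pi\bar\eta\|_2^2 .
$$
This inequality holds for each transcript, so we may integrate it under the adaptive law $\mathbb P_0$. Conditional independence gives
$$
\mathbb E_0\langle\bar\eta,\bar\xi\rangle=\mathbb E_0\langle\eta,\xi\rangle=0 .
$$
Together with (8), this shows that
$$
\mathrm{KL}\le\frac\Theta4\,\mathbb E_0\max_{u\in G_0}\bar\xi_u^2+\frac{m}{2N}\,\mathbb E_0\|\hat{\bar\eta}\|_\infty^2 . \tag{9}
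$$

*Step 2: the two maxima.* Fix a vector $x$ supported in $G_0$. Evaluate the moment generating functions of $\xi$ and $\eta$ at $x$ by first conditioning on the transcript. This gives
$$
\mathbb E_0\,e^{\langle x,\bar\xi\rangle-x^\top\Pi x/2}=1,\qquad
\mathbb E_0\,e^{\langle x,\bar\eta\rangle-x^\top Wx/2}=1 .
$$
By (8), $\Pi_{uu}\le2m/N$ for every $u\in G_0$ and every transcript. Hence $\bar\xi_u$ is sub-Gaussian with variance proxy $2m/N$, and
$$
\mathbb E_0\max_{u\in G_0}\bar\xi_u^2\lesssim\frac mN\log(2N).
$$
Similarly, for each fixed $\theta$, the real and imaginary parts of $\hat{\bar\eta}(\theta)$ are sub-Gaussian with variance proxy $\Theta$. This trigonometric polynomial has degree below $\ell$ in each variable. By Bernstein's inequality, its supremum is at most twice its maximum over a fixed grid of $O(N)$ points. Thus $\mathbb E_0\|\hat{\bar\eta}\|_\infty^2\lesssim\Theta\log(2N)$. Substitution in (9) proves the lemma. ∎

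### B.3 The interaction terms

Use (7) with the priors of Lemma 2, and put $\varsigma=\sigma/a$. A response at a point $x$ in a cell $u\in G_0$ can be simulated from one noisy observation of $\eta_u$. Multiply that observation by $a\psi_u(x)$ and add independent Gaussian noise of variance $\sigma^2(1-\psi_u(x)^2)$. All other responses are pure noise. So Lemma 2 applies to every rule.

Let
$$
N_1=\min\{nm,(nm/\sigma^2)^{1/(1+2\alpha)}\}\in[1,nm],
$$
so that $N_1^{-2\beta}\asymp\Psi_3$. Let $N$ be the least $d$th power that is at least $C\Lambda N_1$. Since $a\asymp N^{-\alpha}$,
$$
(1+\varsigma^2)N\gtrsim N+\sigma^2N^{1+2\alpha}\ge C\Lambda nm,\qquad\log(2N)\lesssim\Lambda+\log C .
$$
For a large constant $C$, Lemma 2 and Pinsker's inequality bound the total variation distance between the two transcript laws by $0.1$.

Compare $\widehat I/(\|\psi\|_2^2a\kappa h^dN)$ with $1/4$. Under one of the two priors, it lies on the side opposite to $\rho$ with probability at least $0.45$. Under either prior, with probability at least $0.95$, the pair is admissible and $|N^{-1}\langle\eta,\xi\rangle-\rho|\le1/8$. Hence one of the priors satisfies
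$$
\mathbb P\big(\text{admissible and }|\widehat I-I|\ge\delta\big)\ge0.4,\qquad
\delta^2\asymp a^2\kappa^2\gtrsim\frac{\Psi_3}{\Lambda_0\Lambda^{2\beta}} . \tag{10}
$$
This proves the $\Psi_3$ bound for $\mathcal R^{\rm cf}$, and by (1) for $\mathcal R$.

### B.4 The feature term

Here $f$ is fixed and known, so responses carry no information.

**Real frequencies.** Take $G$ as in Lemma 2, with $\ell$ a power of two and $2^{d+2}m\le N\lesssim m$. Tensor products of Rudin–Shapiro sequences give $\eta\in\{\pm1\}^{G_0}$ with $\|\hat\eta\|_\infty^2\le2^dN$ (Rudin, 1959). By (8), $\|\Pi\eta\|_2^2\le N/2$ for every transcript.

Let $\xi$ be standard Gaussian. Given the transcript, $\langle\eta,\xi\rangle$ is normal with variance at least $N/2$. Any estimate therefore misses it by at least $\sqrt N/4$ with probability at least $1/2$. By (7),
$$
\mathcal R^{\rm cf}\gtrsim a^2\kappa^2/N\gtrsim\Psi_2/\Lambda_0 .
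$$

**Laplacian features.** A bounded prior removes $\Lambda_0$. Take $G=G_0$, $\kappa=ch^t$ and $h=4L/K$, where $K\asymp\ell$ is an integer. The feature means are determined by $m'=2^dm$ values of $\hat\xi$ on the grid $(2\pi/K)\mathbb Z^d$, and we reveal these values.

The resulting space $V|_G$ lies in one of at most $(eK^d/m')^{m'}$ subspaces of dimension at most $2m'$. By Sauer's lemma, the vectors of each subspace realize at most $(eN/2m')^{2m'}$ sign patterns, counting zero as positive. A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{\pm1\}^G$.

Choose $N\asymp m$ with $N/m$ sufficiently large. Then some $\eta\in\{\pm1\}^G$ lies outside the balls around all these patterns. Its $\ell_1$ distance from every possible $V|_G$ is at least $N/4$. By duality, each transcript determines a vector $v$ with
$$
v\perp V|_G,\qquad\|v\|_\infty\le1,\qquad\langle v,\eta\rangle\ge N/4 .
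$$

We finish with a conditional van Trees argument (see Gill & Levit, 1995). Let the $\xi_u$ be independent with density $e^{-H(x)}\propto(1-x^2)^4$ on $(-1,1)$. For small $c$, every pair (7) is then admissible. Moreover $H''\ge0$ and $\mathbb EH''(\xi_u)<\infty$.

The posterior is the normalized restriction of the prior density to an affine subspace that contains the direction $v$. Put $S=\sum_uv_uH'(\xi_u)$, and let $\Delta$ be $\langle\eta,\xi\rangle$ minus its estimate. Integrate by parts along $v$ under the posterior, where the boundary terms vanish, and then average over transcripts:
$$
\mathbb E[\Delta S]=\mathbb E\langle v,\eta\rangle\ge N/4,\qquad
\mathbb ES^2=\mathbb E\sum_uv_u^2H''(\xi_u)\lesssim N .
$$
The Cauchy–Schwarz inequality gives $\mathbb E\Delta^2\gtrsim N$. Hence $\mathcal R\gtrsim a^2\kappa^2/N\asymp\Psi_2$.

### B.5 The node terms

These are the classical bounds with $p=p_0$. The constant integrands $\pm c\sigma/\sqrt n$ belong to $\mathcal F$. For $\sigma>0$, their transcript laws have Kullback–Leibler divergence at most $2c^2$. This gives the term $\sigma^2/n$.

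Next take $f=a\sum_u\pm\psi_u^2$ with independent signs on $N$ cells, where $2n\le N\lesssim n$. At least $N/2$ signs remain unobserved. So the posterior variance of $I$ is $\gtrsim a^2/N\asymp n^{-1-2\alpha}$. Combining B.3–B.5 proves Theorem 2. ∎

## C Proof of Proposition 1

For the upper bound, query every $c_k$ with $|k|\le m^{1/d}$. Run Algorithm 1 with $b=m^{1/d}$, $J=0$ and $\tilde u_0=u_0$. By A.3, the error is $O(m^{-2\beta}+v_0/n)=O(m^{-2\beta}+\Psi_1)$.

For the lower bound, $\Psi_1$ comes from Theorem 2. By monotonicity we may assume that $m$ is large. We hide a single oscillation at a random frequency.

Take $N=\ell^d\asymp m$ with $N/m$ sufficiently large. Let $k=\lceil2\log N\rceil$ and $G=\{-k\ell,\dots,2k\ell-1\}^d$. For $\theta$ uniform on $[0,2\pi)^d$, put
$$
\chi_\theta(u)=N^{-1}e^{i\theta\cdot u}\,\mathbf 1_{G_0}(u).
$$
The sequence $N\chi_\theta^{*k}$ is bounded by one, has $\ell_1$ norm $N$, and is supported on at most $k^dN$ points. Let $z_\theta$ be its real or imaginary part, whichever has the larger $\ell_2$ norm. Then $\|z_\theta\|_2^2\ge N/(2k^d)$.

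With $\xi$ standard Gaussian, consider
$$
f=aTz_\theta,\qquad p=p_0+\kappa T(\xi+\rho z_\theta),\qquad\rho\in\{0,1\}.
$$
Reveal $\theta$ after the last feature query. Responses then carry no further information.

Under $\rho=0$, the filter $F$ of Lemma 1 is independent of $\theta$. The sequence $F*\chi_\theta$ is supported on at most $2^dN$ points, so
$$
\mathbb E_\theta\|F*\chi_\theta\|_1^2\le2^dN\,\mathbb E_\theta\|F*\chi_\theta\|_2^2=2^d\|F\|_2^2\le2^{d+1}m/N .
$$
Thus $\|F*\chi_\theta\|_1\le1/e$ with probability at least $0.99$. Apply the filter $k$ times. Since $F^{*k}*z_\theta$ is supported in $G$, on this event
$$
\|\Pi z_\theta\|_2\le\|F^{*k}*z_\theta\|_2\le N\|F*\chi_\theta\|_1^k\le1/N .
$$
Also $\|\xi\|_2\le10|G|^{1/2}=o(N)$ with probability at least $0.99$.

By freezing, the likelihood ratio of $\rho=1$ to $\rho=0$ is
$$
\exp\big(\langle\Pi z_\theta,\xi\rangle-\tfrac12\|\Pi z_\theta\|_2^2\big).
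$$
Under $\rho=0$, it exceeds $0.99$ with probability at least $0.98$. The total variation distance is therefore at most $0.03$.

The integral equals $\|\psi\|_2^2\,a\kappa h^d\big(\langle z_\theta,\xi\rangle+\rho\|z_\theta\|_2^2\big)$. For large $m$, we have $|\langle z_\theta,\xi\rangle|\le\|z_\theta\|_2^2/4$ with probability at least $0.99$. The testing argument of B.3 gives
$$
\mathcal R^{\rm ind}\gtrsim\big(a\kappa h^dN/k^d\big)^2\gtrsim\frac{m^{-2\beta}}{\log^C(em)},
$$
because $h^{-d}\asymp k^dN$. ∎

## D Proof of Proposition 2

We add a random field that separated nodes cannot distinguish from noise.

Choose lattice translates $\chi_v$ of a smooth bump, at scale $\asymp\gamma n^{-1/d}$, such that $\sum_v\chi_v^2=1$ on $\Omega$. Choose them so that each support has diameter below $\gamma n^{-1/d}$. Only $O(n)$ translates meet $\Omega$. With independent standard normal variables $\zeta_v$, define
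$$
f_1=\sigma_1\sum_v\zeta_v\chi_v,\qquad\sigma_1=c_1n^{-\alpha}.
$$
Scaling gives $\mathbb E\|f_1\|_{H^s(\Omega)}^2\lesssim c_1^2$. For $p\in\mathcal P$, the Cauchy–Schwarz inequality on each support gives
$$
\mathbb E\Big(\int f_1p\Big)^2=\sigma_1^2\sum_v\Big(\int\chi_vp\Big)^2\lesssim n^{-1-2\alpha}.
$$

Distinct nodes of a separated rule involve disjoint sets of the $\zeta_v$. Hence exact evaluations of $f+f_1$ have the same law as evaluations of $f$ with independent $\mathcal N(0,\sigma_1^2)$ errors, even when the nodes are chosen adaptively.

Apply (10) with noise level $\sigma_1$, so that
$$
\delta^2\gtrsim\frac{n^{-2\beta}\,m^{-2\beta/(1+2\alpha)}}{\Lambda_0\Lambda^{2\beta}} .
$$
Take $c_1$ small and $C$ large. By Markov's inequality, with probability at least $0.3$ we have $f+f_1\in\mathcal F$, $p\in\mathcal P$ and
$$
\Big|\widehat I-\int(f+f_1)\,p\Big|\ge\delta-Cn^{-1/2-\alpha}.
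$$
If $\delta\ge2Cn^{-1/2-\alpha}$, this shows $\mathcal R^{\rm sep}\gtrsim\delta^2$. Otherwise the same conclusion follows from the bound $\mathcal R^{\rm sep}\gtrsim n^{-1-2\alpha}$ in B.5. ∎
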